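# Tier Balancing Is Counterfactual Fairness in the Long Run: An Equivalence and Its Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term fairness concerns the situations that decisions produce as well as the decisions themselves. *Tier Balancing* (Tang et al., 2023) states this goal for a latent causal factor, the tier, and measures progress by the gap between an individual's factual and counterfactual tiers. Its original analysis covers one step. We solve the long-run problem for monotone tier dynamics with mobility, noisy features, and selectively observed labels. We prove that a policy closes the gap **if and only if** its decisions become counterfactually fair. The policy may be randomized, non-stationary, history dependent, and group aware. We then determine the largest utility compatible with either requirement. It is the value of a control problem in which the decision maker sees only the common part of the factual and counterfactual features and must keep the Lyapunov exponent of the tier nonpositive. This value is attained by a policy under which, with probability arbitrarily close to one, no decision in an individual's lifetime depends on the protected feature. We also determine the price of equalizing only the two tier distributions. That price can be nearly zero when closing the individual gap costs nearly all utility.

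## 1 Introduction

A decision about a person also changes that person: a loan granted today alters the ability to repay the next one. Long-term fairness therefore has two sides. The decisions can be fair, and the situation they lead to can be fair. A central question is how the two are related.

For associative notions such as *Demographic Parity* and *Equal Opportunity*, they can come apart (Liu et al., 2018; Mouzannar et al., 2019; Zhang et al., 2020). For *Counterfactual Fairness* (Kusner et al., 2017), the evidence has also been discouraging. A counterfactually fair prediction need not produce a fair status one step later (Zuo et al., 2024). Exact counterfactual fairness often permits nothing but lotteries (Nilforoshan et al., 2022; Fawkes & Evans, 2023).

Tang et al. (2023) place the long-term goal on an unobserved tier, such as socio-economic status, which drives both features and repayment. They find that one intervention is generally insufficient and that a perfect predictor widens the counterfactual tier gap. They also find that a counterfactually fair predictor can narrow the gap for one step, under restrictions on the parameters and the joint distribution. They leave open which policies reach the goal and how to enforce it.

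In this paper, we answer both questions for a nonparametric class of dynamics. The class contains their multiplicative update with an arbitrarily small amount of added noise. Our contributions are the following:

- We prove that Tier Balancing and asymptotic Counterfactual Fairness are equivalent, policy by policy. Every exactly counterfactually fair policy balances tiers exponentially fast (Theorem 3.2).
- We give an exact formula for the best long-run utility under either requirement and construct a policy attaining it (Theorem 4.3). The loss has two sources: features that measure the groups differently, and decisions that amplify small differences.
- We give the corresponding formula for equality of tier distributions (Proposition 4.4) and show that the two prices can be almost as far apart as possible (Proposition 5.2).

## 2 Problem Setup

Section 2.1 describes the causal model. Section 2.2 defines the fairness goals.

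### 2.1 Causal Modeling of the Two Worlds

An individual has a protected feature $A\in\{0,1\}$ and a latent tier in $[0,1]$. Any compact interval can be used after rescaling. A superscript $a$ denotes the world in which $A$ is set to $a$. In rounds $t=0,1,\dots$,

$$
\begin{aligned}
X_t^a&=g(a,H_t^a,U_t), & D_t^a&=\pi_t(a,R,X^a_{0:t},O^a_{0:t-1}),\\
Y_t^a&=\mathbf 1\{U'_t\le q(H_t^a)\}, & H_{t+1}^a&=F(H_t^a,D_t^a,Y_t^a,\xi_t).
\end{aligned}\tag{1}
$$

The features $X_t^a$ lie in a finite set $\mathcal X_a$, and the decision $D_t^a$ is binary. The observed label $O_t^a$ equals $Y_t^a$ after an approval ($D_t^a=1$) and is blank otherwise. The policy $\pi$ is any sequence of measurable rules, and $R$ is its random seed.

Each of the sequences $(U_t)$, $(U'_t)$, $(\xi_t)$ is i.i.d., and $U'_t$ is uniform on $[0,1]$. These sequences, $R$, $A$, and the initial pair $(H_0^0,H_0^1)$ are mutually independent. Both worlds share the noise and the seed. The law of the initial pair is arbitrary and represents inherited inequality.

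This follows the causal structure of Tang et al. (2023). We allow a general update with a shock $\xi_t$, and we mask each label by the decision of its own round. Fix constants $\Lambda\ge1$ and $p,\alpha,\eta>0$, and an integer $k\ge1$.

**Assumption 2.1 (Monotone dynamics).** The update $F$ is nondecreasing in $h$ and $y$ and is $\Lambda$-Lipschitz in $h$. The function $q$ is nondecreasing and $\Lambda$-Lipschitz, with values in $[p,1-p]$. Decisions have an effect: for every $h$,
$$\max_y\ \mathbb E\,|F(h,1,y,\xi)-F(h,0,y,\xi)|\ge\alpha .$$

A *word* $w$ is a finite sequence of pairs $(d,y)$. Write $F_w(h)$ for the random tier reached from $h$ when these decisions and labels are imposed.

**Assumption 2.2 (Mobility).** For each word $w$ of length $k$, there is a probability law $\nu_w$ such that $\mathbb P(F_w(h)\in\cdot)\ge\eta\,\nu_w$ for all $h$.

Thus people who go through the same events have overlapping prospects, wherever they start. The maps $F$ need not be contractions.

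Let $P_{h,h'}$ be the law of $(g(0,h,U),g(1,h',U))$, and discard feature values that never occur. Form a bipartite graph on $\mathcal X_0\sqcup\mathcal X_1$ by joining $x$ to $x'$ when $P_{h,h}(x,x')>0$ for some $h$. The connected component of $x$ is denoted $[x]$. It is the *common part* of the features, in the sense of Gács & Körner (1973).

**Assumption 2.3 (Noisy features).** For all $a,h,h'$:

1. $\mathbb P\big(g(a,h,U)\ne g(a,h',U)\big)\le\Lambda|h-h'|$.
2. Every edge has probability at least $p$ under $P_{h,h}$.
3. For every component, both features fall in it with probability at least $p$ under $P_{h,h'}$.

For example, take binary features $\mathbf 1\{U^i\le\chi_i(a,h)\}$ with independent uniform $U^i$ and Lipschitz $\chi_i$ bounded away from $0$ and $1$. The assumption holds if each difference $\chi_i(0,\cdot)-\chi_i(1,\cdot)$ vanishes everywhere or nowhere. The common part then consists of the features for which it vanishes. These features are still descendants of $A$ through the tier.

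Assumptions 2.1–2.3 are in force throughout.

### 2.2 The Notions of Long-term Fairness

**Definition 2.4 (Tier gap and decision gap).** Let
$$\Delta_t=\mathbb E\,|H_t^0-H_t^1|,\qquad \delta_t=\mathbb P(D_t^0\ne D_t^1).$$
A policy *balances tiers* if $\Delta_t\to0$. It is *asymptotically counterfactually fair* if $\delta_t\to0$, and *exactly* so if every $\delta_t=0$. We write $\bar\Delta$ and $\bar\delta$ for the upper limits of the time averages of the two gaps.

The Single-step Tier Imbalance Reduction (STIR) term of Tang et al. is $\Delta_{t+1}-\Delta_t$. Their definition of the goal is the independence of $H_t$ and $A$, which they identify with a vanishing counterfactual gap. The two readings differ, so we treat both. For the statistical reading, put
$$\bar d=\limsup_t\ d_W(\operatorname{law}H_t^0,\operatorname{law}H_t^1),$$
where $d_W$ is the 1-Wasserstein distance. If $\Delta_t\to0$, then $\bar d=0$.

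A measurable reward $r(h,d,y)\in[0,1]$ defines the utility
$$\operatorname{Util}(\pi)=\liminf_T\frac1T\sum_{t<T}\mathbb E\,r(H_t^A,D_t^A,Y_t^A).$$

## 3 Characterizing the Policies That Balance Tiers

Section 3.1 identifies the information that a nearly fair policy can use. Section 3.2 derives the equivalence. All proofs are in Appendix C.

### 3.1 Plans and the Common Part

An *$n$-round plan* is a deterministic rule that makes each of the next $n$ decisions from the features and labels revealed so far. We identify it with its input–output map $(x_{0:n-1},y_{0:n-1})\mapsto d_{0:n-1}$. A plan is *common* if this map depends on each $x_j$ only through $[x_j]$. From a given initial tier, a common plan generates the same law of tiers, components, decisions and labels in either world.

Let $S^a_{t,n}$ be the plan that $\pi$ follows in world $a$ during rounds $t,\dots,t+n-1$, given the seed and all earlier observations.

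**Proposition 3.1.** *There is an integer $\Gamma$, depending only on the constants of the model, such that for every policy, every $n\ge1$, and every $t\ge\Gamma n$,*
$$\mathbb P\big(S^0_{t,n}\text{ and }S^1_{t,n}\text{ are not the same common plan}\big)\le e^{\Gamma n}\sum_{j=t-\Gamma n}^{t+n-1}\delta_j .$$

So agreement of the realized decisions forces agreement on what would be decided after any observations.

### 3.2 The Equivalence with Counterfactual Fairness

**Theorem 3.2.** *There are $c,C>0$, depending only on the constants of the model, such that for every policy and every initial law,*
$$\delta_t\le C(\Delta_t+\Delta_{t+1})\qquad(t\ge0),\tag{2}$$
$$\Delta_t\le Ce^{-cm}+e^{Cm}\sum_{j=t-m}^{t-1}\delta_j\qquad(1\le m\le t).\tag{3}$$
*In particular:*

1. *A policy balances tiers if and only if it is asymptotically counterfactually fair.*
2. *Every exactly counterfactually fair policy satisfies $\Delta_t\le Ce^{-ct}$.*
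3. *There are $C',\kappa>0$ such that $\bar\delta/C'\le\bar\Delta\le C'\bar\delta^{\,\kappa}$ for every policy.*

Theorem 3.2 turns the one-step possibility found by Tang et al. into a guarantee. It also shows that no other route exists: differential treatment has to fade out if the gap is to close.

Mobility alone does not explain the result. Decisions respond to the tier, and this feedback can hold an individual where small differences grow. Section 5.2 gives a model satisfying all our assumptions in which a decision maker with access to the exogenous terms is exactly fair and still fails to balance tiers. The theorem depends on the tier being seen only through noisy observations.

## 4 Long-run Analysis of the Price of Tier Balancing

Approving everyone balances tiers, so the remaining question is how much utility can be kept. Section 4.1 introduces the relevant one-step quantity. Sections 4.2 and 4.3 give the prices of the two readings.

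### 4.1 The Amplification Term

**Assumption 4.1 (Smoothness).** The derivative $\partial_hF$ exists and lies in $[1/\Lambda,\Lambda]$. The functions $h\mapsto\log\partial_hF(h,d,y,\xi)$ share one modulus of continuity. The initial pair has a joint density bounded by $M$.

Define the *amplification*
$$L(h,d,y)=\mathbb E\log\partial_hF(h,d,y,\xi).$$
This is a logarithmic STIR term for an infinitesimal gap. Its long-run average is the mean Lyapunov exponent of the tier. Let $\mathsf h(u)=-u\log u-(1-u)\log(1-u)$.

**Proposition 4.2.** *Under Assumption 4.1, for every policy, world $a$, and horizon $T$,*
$$\frac1T\sum_{t<T}\mathbb E\,L(H_t^a,D_t^a,Y_t^a)\le \mathsf h\Big(\frac1T\sum_{t<T}\delta_t\Big)+\frac{\log M}{T}.$$

A policy that amplifies differences at a positive rate must therefore make counterfactually unfair decisions at a positive rate.

### 4.2 The Exact Price and a Policy That Attains It

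For bounded measurable $f(h,d,y)$, let $W_n(\mu;f)$ be the largest expected total of $f$ over common $n$-round plans started from tier law $\mu$. By Lemma C.3, $W_n(\mu;f)/n$ converges to a limit $v(f)$ that does not depend on $\mu$. Define
$$\boxed{V^\star=\inf_{\beta\ge0}\ v(r-\beta L).}\tag{4}$$

**Theorem 4.3.** *Under Assumption 4.1, the following hold for every $\varepsilon>0$.*

1. *(Impossibility.) There is $\varepsilon'>0$ such that every policy with $\bar\Delta\le\varepsilon'$ or $\bar\delta\le\varepsilon'$ has $\operatorname{Util}(\pi)\le V^\star+\varepsilon$.*
2. *(Possibility.) Some policy that reads only common parts and observed labels satisfies*
$$\operatorname{Util}(\pi)=V^\star,\qquad \Delta_t\to0,\qquad \mathbb P(D_t^0=D_t^1\text{ for all }t\ge0)\ge1-\varepsilon .$$

*If utility $V^\star-\varepsilon$ suffices in part 2, the policy can have finite memory and $\Delta_t$ can decay exponentially.*

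Part 1 assumes only a small average violation of one goal. Part 2 delivers both goals, with a lifetime guarantee on the decisions. These requirements therefore have the same price.

Formula (4) involves a single world. It is the Lagrangian value of maximizing reward with common plans, subject to nonpositive average amplification. The multiplier $\beta$ acts as a tax on amplification. The policy in the proof alternates short periods of unconditional approval with long periods of a plan optimized under this tax.

The value does not depend on the scale chosen for the latent tier. A $C^1$ reparametrization with positive derivative changes the sum of log-slopes by a bounded telescoping term.

### 4.3 The Price of Statistical Balance

Define $v_a(f)$ like $v(f)$, but allow all plans based on the features of group $a$. Put $r_a=\mathbb P(A=a)\,r$.

**Proposition 4.4.** *With $\phi$ ranging over Lipschitz functions of the tier,*
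$$\lim_{\varepsilon\downarrow0}\ \sup\{\operatorname{Util}(\pi):\bar d\le\varepsilon\}
=\inf_\phi\big[v_0(r_0+\phi)+v_1(r_1-\phi)\big]=:V^{\rm stat}.$$

Neither the common part nor the amplification appears in this formula.

## 5 Examples

We examine one model in which Tier Balancing can be free and one in which it costs almost everything.

### 5.1 Decisions under the Multiplicative Update

Let $\alpha_D\in(0,\frac12)$, $\alpha_Y\in[0,\frac12)$ and $\sigma\in(0,1)$. On the tier interval $[\sigma/2,1]$, take $q(h)=(1-\sigma)h$ and
$$F=(1-\sigma)\min\big\{1,\ h[1+\alpha_D(2d-1)+\alpha_Y(2y-1)]\big\}+\sigma\xi,$$
with $\xi$ uniform on $[\frac12,1]$. Setting $\sigma=0$ gives the update of Tang et al. (2023).

**Corollary 5.1.** *For any features satisfying Assumption 2.3 and any initial law, Theorem 3.2 holds for this model. The conclusions of Theorem 4.3 hold with $v(r)$ in place of $V^\star$. If $g$ does not depend on $a$, then $v(r)$ is the unconstrained optimum, so the long-run price is zero.*

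### 5.2 Decisions by a Means Test

Fix $0<b\le1/100$. Let tiers lie in $[-1,1]$, with a uniform initial pair and $q\equiv\frac12$. The reward is $r=\mathbf 1\{|h|\le b\}$, as for a lender who profits from borrowers at the margin.

Choose an odd $C^1$ function $\varphi$ with $0\le\varphi'\le\frac12$, $|\varphi|\le0.6b$, and $\varphi(h)=h/2$ on $[-b,b]$. In each round,
$$F=\begin{cases}(1-2b)h+\varphi(h)+0.7b(2d-1)&\text{with probability }1-b^2,\\[2pt] h/4+\tfrac34\operatorname{Unif}[-1,1]&\text{with probability }b^2.\end{cases}$$
Both groups have the feature $X=\mathbf 1\{U\le\chi(h)\}$, with $U$ uniform. The function $\chi$ equals $1-b^2$ below $-b/5$, equals $b^2$ above $b/5$, and is linear in between.

**Proposition 5.2.** *This model satisfies Assumptions 2.1–2.3 and 4.1. Moreover:*

1. *The group-blind means test $D_t=X_t$ has utility at least $1-31b$. Its two tier distributions merge exponentially fast in total variation.*
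2. *Every policy that balances tiers has utility at most $9b$.*
3. *A decision maker who knows the exogenous terms and applies the decision $X_t^0$ in both worlds has $\delta_t\equiv0$ but $\Delta_t\not\to0$.*

## 6 Conclusion and Future Work

For monotone latent dynamics with mobility and noisy features, balancing tiers and making counterfactually fair decisions are the same long-run requirement. The best utility under this requirement is (4). It can be attained with an arbitrarily small lifetime probability of an unfair decision.

Natural next questions are the best utility at a fixed positive tolerance, learning an optimal policy when the model is unknown, and extending the equivalence to several latent factors.

### Ethics Statement

The results assume that the protected feature has no direct effect on the tier update. They do not show that fair decisions by one institution remove inequality sustained by discrimination elsewhere.

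## A Discussion of Related Works

### A.1 Counterfactual Notions of Fairness

Veitch et al. (2021) describe static invariant predictors through an invariant part of the features. Fawkes & Evans (2023) show that, in almost all discrete models, such predictors use only non-descendants of the protected feature. Proposition 3.1 is an approximate, dynamic relative of these results.

Zuo et al. (2024) require a counterfactually fair status after a strategic response. Wang et al. (2025) and Zhang et al. (2026) construct fair sequential policies by reconstructing counterfactual states from observed states. In our model the state and the noise remain hidden, and the converse covers all history-dependent policies.

### A.2 Fairness under Dynamics

Hu & Chen (2018) show that a temporary intervention can have a lasting effect. Wen et al. (2021), Rateike et al. (2024), and Valdrighi et al. (2026) optimize under group-level constraints. Jabbari & Wang (2026) give investment policies that reduce differences in mean observed scores at a low price. Zhou et al. (2022) obtain equal long-run averages from ergodicity of the closed loop. Proposition 5.2 shows that equality of distributions can be far cheaper than equality for each individual.

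### A.3 Sources of the Techniques

Lemma C.1 is classical monotone coupling (Dubins & Freedman, 1966; Propp & Wilson, 1996). Lemma C.2 uses the relative entropy approach to filtering (Clark et al., 1999). Lemma C.3 is of a familiar type in average-reward control (Demirci et al., 2023). We prove the versions we need and claim no novelty for them.

Proposition 4.2 adapts the volume argument behind data-rate theorems (Nair & Evans, 2004). Synchronization under a negative exponent is standard (Diaconis & Freedman, 1999; Flandoli et al., 2017), and our truncated distance follows Hairer et al. (2011). The duality arguments follow constrained control (Altman, 1999). The main new results are Theorems 3.2 and 4.3.

## B Additional Results and Discussions

### B.1 When Mobility Fails

Take the update of Section 5.1 with $\sigma=\alpha_Y=0$. Approve exactly when doing so keeps the running product of multipliers at most $1$. This policy ignores all data, so it is exactly fair. The product stays in $[1/3,1]$ and the cap is never active, so $\Delta_t\ge\Delta_0/3$ forever. Labels play no role here, so $q$ may be taken constant. Hence Theorem 3.2 needs some form of mobility.

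### B.2 When No Unfair Decision Is Tolerated

Suppose Assumption 4.1 holds and $q$ is strictly increasing. Let the only feature be $\mathbf 1\{U\le\chi(h)\}$, with $\chi$ strictly monotone. Under an exactly fair policy, the strict order of the two tiers persists. In every round, the pairs $(0,0)$, $(1,1)$, and one fixed mixed pair then have positive conditional probability, independently for the feature and the label.

These pairs form a connected graph. By the connectivity argument in Step 1 of Appendix C.2, the decisions depend on $R$ alone. Thus zero tolerance permits only lotteries in this model, while every positive lifetime tolerance permits utility $V^\star$.

### B.3 Potential Limitations

The tier is scalar, the features are finite, and mobility excludes permanent poverty traps. The constants can be large, and balance is reached in the limit. Theorem 3.2 requires no knowledge of the model, but the construction in Theorem 4.3 does. The common part depends on the coupling of the two worlds, which observational data need not identify. It can shrink abruptly when a feature acquires a small bias.

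## C Proof of Results

Write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, and set
$$\theta=\eta p^{2k}\le\tfrac14,\qquad \tau_n=(1-\theta)^{\lfloor n/k\rfloor},\qquad \zeta_i=\sqrt{(1-\theta)^i\log(1/\theta)}.$$
Let $\mathcal F_t$ be generated by the initial pair, the seed, and the noise before round $t$. A round *forces* label $1$ if $U'\le p$, and label $0$ if $U'>1-p$. Each event has probability $p$ and produces that label at every tier.

### C.1 Preliminary Lemmas

The *record* of a common plan is its sequence of components, decisions, and observed labels. For each $k$-round record $\omega$ consistent with the plan, there is a probability law $\nu_\omega$, depending only on $\omega$, such that
$$\mathbb P_h(\omega,\ H_k\in\cdot)\ge\theta\,\nu_\omega\qquad\text{for all }h.\tag{C.1}$$
To see this, complete $\omega$ to a word $w$ by setting the hidden labels to $0$, and condition on the shocks. In each round the required component and label occur with probability at least $p^2$. Now apply Assumption 2.2.

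The same argument applies to arbitrary plans, with features in place of components. Every feature value lies on an edge, so it has probability at least $p$.

**Lemma C.1.** *Every word of length $n$ satisfies $\mathbb E[F_w(1)-F_w(0)]\le\tau_n$. Under constant approval, the tier has a stationary law $\mu_*$. After $n$ approvals, any two initial laws are within $\tau_n$ in total variation, and any two tiers driven by the same noise are within $\tau_n$ in expectation.*

*Proof.* By Assumption 2.2 for words, and by (C.1) for constant approval, each block of $k$ rounds contracts total variation by a factor $1-\theta$. This gives $\mu_*$ and the bound on laws. In both cases the one-round map is nondecreasing in $h$. Every trajectory therefore lies between those started at $0$ and $1$. Their expected distance is the difference of their means, which is at most $\tau_n$. ∎

**Lemma C.2.** *Let $(Z_i,G_i)$ be a Markov chain with $Z_i$ finite valued and $Z_0$ fixed. For each $i,z,z'$, suppose the measure*
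$$\mathbb P(Z_{i+1}=z',\,G_{i+1}\in\cdot\mid Z_i=z,\,G_i=h)$$
*either vanishes for all $h$ or dominates $\theta\lambda$ for all $h$, for some probability law $\lambda=\lambda_{i,z,z'}$. Let $\mu\ge\theta\nu$ be two laws of $G_0$, and let $\mu_i,\nu_i$ be the corresponding laws of $G_i$ given $Z_{1:i}$. Then $\mathbb E_\nu\|\nu_i-\mu_i\|\le\zeta_i$.*

*Proof.* Initially $\operatorname{KL}(\nu\|\mu)\le\log(1/\theta)$. An update first conditions $G_i$ on $Z_{i+1}$. By the chain rule, this does not increase the $\nu$-expected relative entropy.

It then applies the same kernel $Q(h,\cdot)=\mathbb P(G_{i+1}\in\cdot\mid G_i=h,Z_i,Z_{i+1})$ to both laws. We have $Q=\theta\lambda+(1-\theta)Q'$ for a kernel $Q'$. Joint convexity and data processing show that this step contracts relative entropy by a factor $1-\theta$. Iterate, and apply the Pinsker and Jensen inequalities. ∎

**Lemma C.3.** *For every bounded measurable $f$ there is a number $v(f)$ such that, for all $\mu$ and $n\ge1$,*
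$$|W_n(\mu;f)-nv(f)|\le C\|f\|_\infty\log(n+1).$$
*Here $C$ depends only on $k$ and $\theta$. The same holds for $v_a(f)$.*

*Proof.* Normalize $\|f\|_\infty\le1$. Let $\mu^{(j)}$ be the law of $H_j$ given the first $j$ rounds of the record. Dynamic programming gives
$$W_{j+n}(\mu)=\max_s\ \mathbb E^s_\mu\Big[\sum_{t<j}f_t+W_n(\mu^{(j)})\Big],$$
where $s$ ranges over $j$-round plans. Hence $\overline W_n=\sup_\mu W_n(\mu)$ is subadditive and $\underline W_n=\inf_\mu W_n(\mu)$ is superadditive. By Fekete's lemma, it suffices to show that $e^*:=\overline W_n-\underline W_n=O(\log(n+1))$.

The function $e(\mu)=\overline W_n-W_n(\mu)$ is nonnegative, concave, and $2n$-Lipschitz in total variation. Since $|W_{j+n}-W_n|\le j$,
$$\big|e(\mu)-\min_s\mathbb E^s_\mu\, e(\mu^{(j)})\big|\le2j.\tag{C.2}$$

Choose a law with $e\le k$. By (C.2), some $k$-round record $\omega$ has a posterior with $e\le3k$. By (C.1), this posterior dominates $\theta\nu$, where $\nu=\nu_\omega$. Concavity and nonnegativity give $e(\nu)\le3k/\theta$.

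Next let $\mu\ge\theta\nu$ and $j=ik$ with $i\ge1$. Use the minimizing $j$-round plan for $\nu$. Lemma C.2, with $Z$ the accumulated record, yields
$$\mathbb E_\nu\, e(\mu^{(j)})\le 3k/\theta+2j+2n\zeta_i=:B.$$
Since $\mathbb P_\mu\ge\theta\mathbb P_\nu$, (C.2) gives $e(\mu)\le2j+\theta B+(1-\theta)e^*$.

Finally, start from any law and play the decisions of $\omega$. With probability at least $\theta$ the record is $\omega$, and the posterior then dominates $\theta\nu$. Therefore
$$e^*\le4j+\theta^2B+(1-\theta^2)e^*,$$
so $e^*\le B+4j/\theta^2$. Choose $i=O(\log(n+1))$ with $n\zeta_i\le1$. The proof for $v_a$ is identical. ∎

### C.2 Proof for Proposition 3.1

Put $z_*=p/(2\Lambda^n)$, and let $m=O(n)$ be the least integer with $\tau_m\le z_*/2$. Let $\mathcal E$ be the event that the decisions differ in some round from $t-m$ to $t+n-1$. Abbreviate $S^a=S^a_{t,n}$.

*Step 1: close tiers expose a plan that is not common.* Suppose $S^0(x,y)=S^1(x',y)$ for every label sequence $y$ whenever all the pairs $(x_j,x'_j)$ are edges. Then $S^0$ is unchanged when one $x_j$ is replaced by a value with which it shares a neighbor. Following paths in the graph shows that $S^0$ is common, and likewise $S^1$.

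So if either plan is not common, the two disagree on some sequence of edges and labels. Suppose also that $|H_t^0-H_t^1|\le z_*$. While decisions and labels agree, the gap in round $t+j$ is at most $\Lambda^jz_*$. The next required edge then appears with probability at least $p-\Lambda^{j+1}z_*\ge p/2$, and the required label is forced with probability $p$. Following the sequence to its first disagreement gives
$$\mathbb P(\mathcal E\mid\mathcal F_t)\ge(p^2/2)^n.$$

*Step 2: no history rules out close tiers.* Condition on $\mathcal F_{t-m}$. Then $S^0$ is a function of the features and labels of world $0$ in the next $m$ rounds. Suppose some sequence $(x,y)$ of these leads to a plan that is not common. Together with the resulting decisions, it defines a word $w$.

By Lemma C.1 and Markov's inequality, the shocks satisfy $F_w(1)-F_w(0)\le z_*$ with probability at least $\frac12$. Given such shocks, with probability at least $p^{2m}$ world $0$ sees $x$ and the labels $y$ are forced. In that case either $\mathcal E$ has already occurred, or world $1$ has also followed $w$ and Step 1 applies. Taking expectations,
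$$\mathbb P(\mathcal E)\ge\tfrac12p^{2m}(p^2/2)^n\ \mathbb P(S^0\text{ is not common}).$$
The same holds for $S^1$.

*Step 3: common plans must coincide.* If both plans are common but distinct, they disagree on some sequence of components and labels. By Assumption 2.3(3), both worlds see this sequence with conditional probability at least $p^{2n}$, whatever their tiers. Thus
$$\mathbb P(\mathcal E)\ge p^{2n}\,\mathbb P(S^0,S^1\text{ are common and distinct}).$$

The event in the proposition therefore has probability at most $e^{O(n)}\mathbb P(\mathcal E)$. A union bound on $\mathcal E$ and a sufficiently large $\Gamma$ finish the proof. ∎

### C.3 Proof for Theorem 3.2

*Proof (sketch).* Different decisions move tiers apart, which gives (2). For (3), we treat the policy's remaining plan as an observation of the hidden tier. By Proposition 3.1, both worlds usually produce the same such observations, even when their features differ. Filter stability then makes the two mean tiers close. Equal decisions keep the tiers ordered, and ordered variables with close means are close.

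*Proof (full).* Suppose $D_t^0\ne D_t^1$, and let $y$ attain the maximum in Assumption 2.1 at $h=H_t^0$. This label is forced with probability $p$. The conditional expected gap in the next round is then at least $\alpha-\Lambda|H_t^0-H_t^1|$. Hence $\Delta_{t+1}\ge p(\alpha\delta_t-\Lambda\Delta_t)$, which proves (2).

For (3), take $n=ik$ with $i\ge1$, and $t\ge\Gamma n$. Define
$$Z^a_j=S^a_{t+jk,\;n-jk}\qquad(0\le j\le i),$$
where $Z_i^a$ is the empty plan. Let $\mathcal G$ be the event that $Z_j^0$ and $Z_j^1$ are the same common plan for every $j$ and that all decisions agree in rounds $t,\dots,t+n-1$. By Proposition 3.1,
$$\mathbb P(\mathcal G^c)\le(1+ie^{\Gamma n})\sum_{j=t-\Gamma n}^{t+n-1}\delta_j.\tag{C.3}$$

Condition on $\mathcal F_t$, and suppose $Z_0^0=Z_0^1$ is common. Each $Z^a_{j+1}$ is the restriction of $Z^a_j$ after the intervening $k$-round record. Thus $(Z^a_j,H^a_{t+jk})_j$ is a Markov chain whose transition law is the same in both worlds. Every possible transition between plans arises from at least one record. By (C.1), the hypothesis of Lemma C.2 holds.

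Let $\mu$ put mass $\frac12$ on each of $H_t^0$ and $H_t^1$. Let $\psi(Z_{1:i})\in[0,1]$ be the posterior mean of the final tier under $\mu$. Applying Lemma C.2 with $\nu$ the point mass at $H_t^a$ gives
$$\big|\mathbb E[H^a_{t+n}-\psi(Z^a_{1:i})\mid\mathcal F_t]\big|\le\zeta_i\qquad(a=0,1).$$
The two values of $\psi$ agree on $\mathcal G$, so
$$\big|\mathbb E[H^0_{t+n}-H^1_{t+n}\mid\mathcal F_t]\big|\le2\zeta_i+\mathbb P(\mathcal G^c\mid\mathcal F_t).$$

Say $H_t^0\ge H_t^1$; the other case is symmetric. On $\mathcal G$, both worlds apply the same nondecreasing map in every round, so the order persists. Hence
$$|H^0_{t+n}-H^1_{t+n}|\le H^0_{t+n}-H^1_{t+n}+2\cdot\mathbf 1_{\mathcal G^c}.$$
Combining the last two displays,
$$\mathbb E\big[|H^0_{t+n}-H^1_{t+n}|\ \big|\ \mathcal F_t\big]\le2\zeta_i+3\,\mathbb P(\mathcal G^c\mid\mathcal F_t).$$
If the initial plans are not the same common plan, this inequality is trivial. Therefore $\Delta_{t+n}\le2\zeta_i+3\mathbb P(\mathcal G^c)$.

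For a window of length $m$, take $i=\lfloor m/((\Gamma+1)k)\rfloor$ and use (C.3). This proves (3), after enlarging $C$ to cover $i=0$.

Claim 1 follows from (2), and from (3) by letting $t\to\infty$ and then $m\to\infty$. Claim 2 is the case $m=t$. For claim 3, averaging gives $\bar\delta\le2C\bar\Delta$ and $\bar\Delta\le Ce^{-cm}+me^{Cm}\bar\delta$. Take $m$ to be a small multiple of $\log(1/\bar\delta)$, or let $m\to\infty$ if $\bar\delta=0$. ∎

### C.4 Proof for Proposition 4.2

Fix the noise and a decision sequence $d\in\{0,1\}^T$. The map $\Phi_d$ from the initial to the final tier is nondecreasing. Each label is also nondecreasing in the initial tier, so the label sequence is constant on each of at most $T+1$ intervals. Inside these intervals, $\Phi_d'$ is the product $J_d$ of the $T$ slopes along the trajectory. Hence
$$\int_0^1J_d(h)\,dh\le\Phi_d(1)-\Phi_d(0)\le1.\tag{C.4}$$

Take $a=1$; the other case is symmetric. Let $J$ be the product of the slopes actually met in world $1$. Let $Q_u$ be the law of $T$ independent Bernoulli$(u)$ bits, and let $\oplus$ denote coordinatewise addition modulo $2$.

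Fix the noise, the seed, and $H_0^0$. The sequence $D^0$ is then fixed as $h=H_0^1$ varies. By (C.4),
$$\int_0^1 J\,Q_u(D^0\oplus D^1)\,dh\le\sum_dQ_u(D^0\oplus d)\int_0^1J_d\,dh\le1.$$
The density bound gives $\mathbb E[J\,Q_u(D^0\oplus D^1)]\le M$. By Jensen's inequality,
$$\mathbb E\log J\le\log M-\sum_{t<T}\big[\delta_t\log u+(1-\delta_t)\log(1-u)\big].$$
Since $\xi_t$ is independent of $(H_t^1,D_t^1,Y_t^1)$, the left side equals $\sum_{t<T}\mathbb E L(H_t^1,D_t^1,Y_t^1)$. Take the infimum over $u\in(0,1)$. ∎

### C.5 Proof for Theorem 4.3

*Proof (sketch).* A nearly fair policy mostly follows common plans and has almost nonpositive amplification. This gives the upper bound. Conversely, the minimax theorem supplies a nearly optimal common plan with small amplification. A short period of approval makes the amplification negative. Repeating the resulting cycle then contracts a small power of the gap.

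*Proof (full).* Write $f_t$, $r_t$, $L_t$ for the values of these functions in round $t$.

**Part 1.** By (2), it suffices to consider small $\bar\delta<\frac12$. Fix $\beta\ge0$, and put $f=r-\beta L$ and $K=1+\beta\log\Lambda$.

If $S^a_{t,n}$ is common, the conditional expected total of $f$ in the next $n$ rounds is at most $\overline W_n=\sup_\mu W_n(\mu;f)$. Otherwise it is at most $\overline W_n+2nK$. Apply Proposition 3.1 and average over $t$. In each world,
$$\limsup_T\frac1T\sum_{t<T}\mathbb Ef_t\le\frac{\overline W_n}{n}+2K(\Gamma+1)ne^{\Gamma n}\bar\delta .$$
Adding $\beta$ times the bound in Proposition 4.2 gives
$$\operatorname{Util}(\pi)\le\frac{\overline W_n}{n}+2K(\Gamma+1)ne^{\Gamma n}\bar\delta+\beta\,\mathsf h(\bar\delta).$$
Choose $\beta$ nearly optimal in (4), then $n$ large, and then $\bar\delta$ small.

**Part 2.**

*Step 1: approval has negative amplification.* Under constant approval from a uniform tier, (C.4) and Lemma C.1 show that the product of $n$ slopes has mean at most $\tau_n$. Jensen's inequality gives $\mathbb E\sum_{t<n}L_t\le\log\tau_n$. Changing the initial law alters this sum by at most $2\log\Lambda\sum_{t\ge0}\tau_t<\infty$. So there are $\gamma,C_0>0$ such that, under constant approval,
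$$\mathbb E_h\sum_{t<n}L_t\le C_0-\gamma n\qquad\text{for all }h,n.\tag{C.5}$$
In particular, $0\le V^\star\le1$.

*Step 2: a nearly optimal cycle.* Fix an accuracy $\epsilon\in(0,1)$. Apply the minimax theorem to mixtures of the finitely many common $n$-round plans, started from $\mu_*$, against $\beta\in[0,2/\epsilon]$. By Lemma C.3, for large $n$ some mixture $\Sigma$ has mean reward $u$ and mean amplification $\lambda$ per round with
$$u-\beta\lambda\ge V^\star-\epsilon\qquad(0\le\beta\le2/\epsilon).$$
The two endpoints give $u\ge V^\star-\epsilon$ and $\lambda\le\epsilon$.

Let $n'=\lceil2\epsilon n/\gamma\rceil$ and $N=n'+n$. A *cycle* lasts $N$ rounds. With probability $\epsilon$ it approves throughout. Otherwise it approves for $n'$ rounds and then plays a plan drawn from $\Sigma$. The draws come from the seed and are independent across cycles.

When the plan starts, the tier law is within $\tau_{n'}$ of $\mu_*$, and $n\tau_{n'}\to0$. Using (C.5), for large $n$ and every initial tier $h$,
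$$\mathbb E_h\sum_{t<N}L_t\le-1,\qquad \mathbb E_h\sum_{t<N}r_t\ge N\big(V^\star-(3+2/\gamma)\epsilon\big).\tag{C.6}$$

*Step 3: repeated cycles merge the worlds.* Constants may now depend on the cycle. Let $J$ be the product of slopes in world $0$ over one cycle. The variable $\log J$ is uniformly bounded and has mean at most $-1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, there is $s\in(0,1)$ with $\mathbb E_hJ^s\le1-s/2$ for all $h$.

Start a cycle with gap $z$, and let $z'$ be the final gap. Until a component or label differs, the decisions agree and the gap grows by at most a factor $\Lambda$ per round. The probability of any such difference in the cycle is therefore at most $2N\Lambda^Nz$.

If there is none, the mean value theorem and the shared modulus of continuity give $z'\le(1+o(1))Jz$, uniformly as $z\to0$. Since $s<1$, there is $z_0\in(0,1]$ such that
$$\mathbb E(z')^s\le(1+o(1))(1-s/2)z^s+2N\Lambda^Nz\le(1-s/4)z^s\qquad(z\le z_0).$$

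Put $\rho(z)=\min\{1,(z/z_0)^s\}$, so that $\rho(z)\ge z$. A cycle never increases the expectation of $\rho$, and it contracts this expectation by $1-s/4$ when $z\le z_0$.

By Lemma C.1 and Jensen's inequality, some number $j_0$ of consecutive all-approval cycles brings the expectation of $\rho$ below $\frac12$ from any pair of tiers. Such a run has probability $\epsilon^{j_0}$. Hence, from every pair, $j_0$ cycles contract the expectation of $\rho$ by the factor
$$\max\{1-s/4,\ 1-\epsilon^{j_0}/2\}<1.$$

Within a cycle, $\Delta_t+\delta_t$ is at most a constant times the expected gap at its start. If cycles begin in round $t_0$, it follows that
$$\Delta_{t_0+t}+\delta_{t_0+t}\le C_1e^{-c_1t}\,\Delta_{t_0}^{\,s}\qquad(t\ge0).\tag{C.7}$$

Precede the cycles by $m$ approvals. No decision differs during these rounds, and $\Delta_{t_0}\le\tau_m$. For large $m$, (C.7) makes $\sum_t\delta_t$ as small as desired. With (C.6), this proves the finite-memory statement.

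*Step 4: attaining $V^\star$.* In stage $i\ge1$, approve for $m_i$ rounds and then run cycles of accuracy $1/(i+1)$ and length $N_i$ for $T_i$ rounds. By (C.7), choose $m_i$ so that the stage contributes at most $\varepsilon2^{-i}$ to $\sum_t\delta_t$, whatever $T_i$ is. Then choose $T_i$ to be a multiple of $N_i$ with
$$T_i\ge i\sum_{j\le i+1}(m_j+N_j).$$

At every time in stage $i+1$, at most a fraction $1/i$ of the elapsed rounds lie outside completed cycles. Thus (C.6) gives $\operatorname{Util}(\pi)\ge V^\star$. Also $\sum_t\delta_t\le\varepsilon$, which gives the lifetime guarantee. Theorem 3.2 gives $\Delta_t\to0$, and part 1 gives $\operatorname{Util}(\pi)\le V^\star$. ∎

### C.6 Proof for Proposition 4.4

Add $\phi(H_t^0)-\phi(H_t^1)$ to the reward in each round, and optimize each world separately. Lemma C.3 gives
$$\operatorname{Util}(\pi)\le v_0(r_0+\phi)+v_1(r_1-\phi)+\operatorname{Lip}(\phi)\,\bar d .$$
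This proves the upper bound. Applied to constant approval, it also shows $V^{\rm stat}\ge0$.

Conversely, fix $\epsilon\in(0,1)$. The $(2/\epsilon)$-Lipschitz functions vanishing at $0$ form a compact convex set. So do the pairs of randomized $n$-round plans, one for each group. A continuous function that is affine in each of two compact convex arguments has a saddle point (Sion, 1958).

By Lemma C.3 and Kantorovich–Rubinstein duality, for large $n$ there is therefore a pair of plans started from $\mu_*$ with
$$u-(2/\epsilon)\,d_W(\bar\mu^0,\bar\mu^1)\ge V^{\rm stat}-\epsilon .$$
Here $u$ is the mean reward per round and $\bar\mu^a$ is the time-averaged tier law in world $a$. Thus $u\ge V^{\rm stat}-\epsilon$ and $d_W(\bar\mu^0,\bar\mu^1)\le\epsilon$.

Precede these plans by $\lceil\sqrt n\rceil$ approvals, and repeat the resulting cycle after an initial delay that is uniform over one cycle length. At every late round, the position in the cycle is uniform. By Lemma C.1, the law of $H_t^a$ is then within $o(1)$ of $\bar\mu^a$ in total variation as $n\to\infty$. The policy has $\bar d\le\epsilon+o(1)$ and utility $u-o(1)$. ∎

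### C.7 Proof for Corollary 5.1

The monotonicity and Lipschitz conditions are immediate. At $y=0$, approval raises the next tier by at least $(1-\sigma)\alpha_Dh\ge(1-\sigma)\alpha_D\sigma/2$. This verifies Assumption 2.1.

Wherever the derivative exists, $h\,\partial_hF\le F-\sigma\xi\le(1-\sigma/2)F$. So each update contracts distances between log-tiers by $1-\sigma/2$. For every word of length $N$ and all shocks,
$$|F_w(h)-F_w(h')|\le(2/\sigma)(1-\sigma/2)^N|h-h'|.\tag{C.8}$$

Choose $k$ so that, after $k-1$ rounds with given shocks, all tiers lie within $\sigma/8$ of each other. The deterministic part of the next update then ranges over an interval of length at most $\sigma/4$. The last shock is uniform over a length $\sigma/2$, so all the resulting laws share mass at least $\frac12$. Averaging over the earlier shocks verifies Assumption 2.2. Theorem 3.2 follows.

Part 1 of Theorem 4.3, proved with $\beta=0$, does not use Assumption 4.1 and gives the bound $v(r)$. For part 2, take $\Sigma$ optimal for $r$ and $n'=\lceil\epsilon n\rceil$. In Step 3, replace $J$ by the constant in (C.8), which is at most $\frac14$ for large $N$, and take $s=\frac12$. The rest of the argument is unchanged. If $g$ does not depend on $a$, every plan is common. ∎

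### C.8 Proof for Proposition 5.2

The second branch of $F$ has density $2/3$ on $[-\frac12,\frac12]$ for every $h$. This gives mobility with $k=1$ and $\eta=2b^2/3$. The other assumptions follow directly from the definitions.

*Claim 1.* Call a round *clean* if it uses the first branch and $b^2<U\le1-b^2$. A round is clean with probability at least $1-3b^2$. In a clean round the means test approves when $h\le-b/5$ and denies when $h\ge b/5$.

Approval maps $[-b,b/5]$ into $[-0.8b,b]$. By symmetry, clean rounds preserve $[-b,b]$. From $h<-b$, a clean round raises the tier by at least $0.1b$ and, by monotonicity, cannot carry it above $b$. The case $h>b$ is symmetric.

So $\lceil10/b\rceil$ consecutive clean rounds place the tier in $[-b,b]$. For all large $t$,
$$\mathbb Er_t\ge1-3b^2\lceil10/b\rceil\ge1-31b.$$
Both worlds follow the same Markov kernel, which contracts total variation by a factor $1-\eta$.

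*Claim 2.* We have
$$L=(1-b^2)\log\big(1-2b+\varphi'(h)\big)-b^2\log4 .$$
This is at least $-3b$ everywhere and at least $1/3$ on $[-b,b]$. Hence $L\ge r/3-3b$. Taking $\beta=3$ in (4) gives $V^\star\le9b$, and Theorem 4.3 applies.

*Claim 3.* The two worlds receive the same decisions, and $F$ does not depend on $y$. Each round therefore multiplies the gap by a secant slope of $F$, which lies in $[\frac14,\frac32]$.

Suppose $\Delta_t\to0$. By the shared modulus of continuity, the expected logarithm of this slope differs from $\mathbb EL(H_t^0)$ by $o(1)$. World $0$ follows the means test, so for large $t$,
$$\mathbb EL(H_t^0)\ge(1-31b)/3-3b\ge0.2 .$$
Since $\mathbb E\log|H_0^0-H_0^1|$ is finite, this forces $\mathbb E\log|H_t^0-H_t^1|\to\infty$. That is impossible on a bounded interval. ∎
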